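# Online Convex Optimization with Memory and Limited Predictions: Sharp Decay in the Window and the Price of Simulator Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization in which each cost depends on the last $h$ decisions in $\mathbb R^d$, and the next $W$ costs can be probed only through function values with errors at most $\varphi_t$. For costs with condition number $\kappa$, we give an algorithm with dynamic regret $O(e^{-2\theta W}R_0+\Lambda\sum_t\varphi_t)$. Here $R_0$ is the regret of an arbitrary warm start, and $\theta\asymp 1/(h\sqrt\kappa)$ solves $\sinh(h\theta)/(h\sinh\theta)=(\kappa+1)/(\kappa-1)$. One can take $\Lambda=dh$ on every convex body and $\Lambda=\min\{dh,\sqrt{dh\kappa}\}$ on a ball. The factor $e^{-2\theta W}$ is optimal up to an absolute constant, even with full information. On a ball, $\Lambda$ is optimal up to a logarithm among algorithms that make polynomially many queries.

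## 1 Introduction

When a decision affects the costs of several later steps, a forecast of those costs is valuable. The forecast often comes from a simulator, which returns only approximate values of the cost. Two questions then arise: how fast can the regret fall as the window grows, and how much does the simulator's error cost?

Wang, Liu, Chi, Wang, Su and Ye [1] introduced this problem for $\mu$-strongly convex, $\beta$-smooth costs with memory $h$. With $\kappa=\beta/\mu$, their main theorem [1, Theorem 2] bounds the expected dynamic regret over $T$ steps by
$$\Big(1-\frac1{h\kappa}\Big)^{\lfloor W/(h-1)\rfloor}\mathbb E R_0+\text{error terms}.\tag{1}$$
Halving the first term takes a window of order $h^2\kappa$. If every simulator error is bounded by $\varphi$, the error terms are at least of order $T^{7/6}\varphi^{1/3}$ under any tuning. Their bound on $R_0$ also grows with $T$ when the optimal decisions do not move. We improve all three parts.

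- **Sharp Decay in the Window.** We replace the factor in (1) by $O(e^{-2\theta W})$, where $\theta>0$ solves
$$\frac{\sinh(h\theta)}{h\sinh\theta}=\frac{\kappa+1}{\kappa-1}.\tag{2}$$
We also prove a matching lower bound. For $h\ge3$, this is strictly faster than the accelerated first-order rate $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2W/(h-1)}$.

- **Near-Optimal Price of Simulator Error.** The same algorithm pays $O(\Lambda\sum_t\varphi_t)$, with $\Lambda$ independent of $T$ and $W$. A lower bound shows that the relevant dimension is $dh$, so memory amplifies errors even for scalar decisions.

- **No Initialization Phase.** The algorithm can use its own past actions as the warm start. The first term then depends on the squared variation of the optimal decisions, with no other dependence on $T$.

- **Necessary Number of Queries.** With at most $dh/2$ queries per cost, no window gives decay. In particular, (1) cannot hold in high dimension for the algorithm of [1] (Remark 1). The two-point version of our algorithm uses $\tilde O(dW\kappa^{3/2})$ queries per cost.

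**More Related Work.** With gradient predictions, Li, Qu and Li [2] obtain accelerated decay and nearly matching lower bounds for switching costs. Li, Chen and Li [3] treat longer coupling in linear control. They obtain the factor $\zeta^2(1-\zeta^{-1/2})^{2K}$, where $\zeta$ is the condition number of the total cost and $K$ is roughly the window divided by the coupling length. Their lower bound concerns a different class of costs. Inexact predictions are treated in [4, 5, 15] through errors in parameters or gradients, which a bound on value errors does not control.

For a single function of $n$ variables, Belloni et al. [9] reach accuracy $O(n\varphi)$, and Li and Risteski [10] find the error threshold for Lipschitz functions. The work closest to our error analysis is that of Pasechnyuk-Vilensky et al. [11]. On a ball, they prove the lower bound $\min\{n,\sqrt{n\kappa}\}\varphi$ up to logarithms, and attain $\sqrt{n\kappa}\,\varphi$ for interior minimizers. We do not claim these single-function rates, and our Lemma D.1 is a version of their hard family. Applying such results to a whole window gives a coefficient that grows with $W$. Our contribution is to confine each error to its own stage while keeping the exact exponent (2).

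Several tools are borrowed. Playing a block of a plan is common in predictive control [6], as is deriving regret from sensitivity bounds [5]. Exponential weights go back to Combes and Thomas [7], and [8] gives the classical decay rate for banded matrices. We also use inexact gradients in the sense of [12], shrinkage of the feasible set [13], and control variates as in [14].

**Notation and terminology.** Norms are Euclidean, $\mathbb B$ is the unit ball, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. We put $n=dh$ and $\mathcal K=\mathcal X^h$. The letters $c,c_0$ denote positive absolute constants. Scalar sequences multiply vector sequences termwise.

## 2 Problem Formulation

A *trajectory* is a sequence $x\in\mathcal X^T$, extended by a given $x_s=\bar x_0\in\mathcal X$ for $s\le0$. (In [1], $x_1$ is also fixed, which is the same model after a shift of the index.) Let $h\ge2$, $I_t=\{t-h+1,\dots,t\}$ and $x_{[t]}=(x_s)_{s\in I_t}$. Define
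$$C_T(x)=\sum_{t=1}^Tf_t(x_{[t]}),\qquad x^\star=\arg\min_{x\in\mathcal X^T}C_T(x).$$
The decision $x_s$ enters $m_s=\min\{h,T-s+1\}$ of the costs.

At time $t$, the agent adaptively queries values $l_k(z)$ of a simulator, with $z\in\mathcal K$ and $t\le k\le t+W-1$. It then plays $x_t$. These values are its only information about the costs, apart from the constants in Assumptions 1–3 below. We write $q$ for the largest total number of queries made to any one $l_k$. The dynamic regret is $R=C_T(x)-C_T(x^\star)$.

A *warm start* is a trajectory $x^0$ whose entries up to index $t+W-1$ are known at time $t$. The initialization phase of [1] produces one. We write
$$R_0=C_T(x^0)-C_T(x^\star),\qquad S_T=\sum_{t=1}^T\|x_t^\star-x_{t-1}^\star\|^2 .$$

## 3 Algorithm Design

The algorithm replans every $L=\lceil h\sqrt\kappa\rceil$ steps. At a planning time $a$, put $b=a+W-h$ if $a+W-1<T$, and $b=T$ otherwise. A *plan* is a trajectory that agrees with the played actions for $s<a$ and with $x^0$ for $s>b$. Every cost that involves a free index $s\in[a,b]$ lies in the window. Entries beyond $a+W-1$ appear only in the analysis.

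Put $\varphi_{\min}=\min_t\varphi_t$ and
$$\lambda=1+\frac1{32\kappa},\qquad N=1+\Big\lceil\log_\lambda\Big(1+\frac{24\beta hLD^2}{\varphi_{\min}}\Big)\Big\rceil .$$

> **Algorithm 1.** For $a=1,L+1,2L+1,\dots$ with $a\le T$:
>
> 1. Choose any plan $y^0$.
> 2. For $j=0,\dots,N-1$, use a subroutine below to estimate the gradient of $f_t$ at $y^j_{[t]}$, for each $t$ in the window. Call the estimate $g_t^j=(g^j_{t,s})_{s\in I_t}$ and set
> $$y_s^{j+1}=\Pi_{\mathcal X}\Big(y_s^j-\frac1{8\beta m_s}\sum_{t:\,s\in I_t}g^j_{t,s}\Big),\qquad a\le s\le b.$$
> 3. Set $y=\sum_{j<N}\lambda^jy^{j+1}\big/\sum_{j<N}\lambda^j$, and play $x_s=y_s$ for $a\le s<a+L$.

**Inexact Gradients.** We measure a gradient estimate in units of cost.

**Definition 1.** For $x\in\mathcal K$ and $g\in\mathbb R^n$, let
$$\psi_g^-(z)=f_t(z)-f_t(x)-\langle g,z-x\rangle,\qquad \psi_g^+(z)=2\beta\|z-x\|^2-\psi_g^-(z).$$
The *error* of $g$ at $x$ is the least $\epsilon\ge0$ such that both functions are at least $-\epsilon$ on $\mathcal K$.

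**Two-Point Subroutine.** With $\chi=D/r$, put
$$\sigma=\min\Big\{\frac r{\sqrt d},\Big(\frac{\varphi_t}{\chi\sqrt{n\mu\beta}}\Big)^{1/2}\Big\},\qquad \xi=\frac{\sigma\sqrt d}r,\qquad \hat x=(1-\xi)x.$$
Let $U\in[-1,1]^n$ have independent coordinates with density $\cos^2(\pi u/2)$, and let $Z_i=\pi\tan(\pi U_i/2)$. Start from $g=0$. In each of $\lceil\log_2(1+G\sigma/\varphi_t)\rceil$ rounds, add to $g$ the average of $M=\lceil120n\kappa\rceil$ fresh samples of
$$\Big(\frac{l_t(\hat x+\sigma U)-l_t(\hat x-\sigma U)}{2\sigma}-\langle g,U\rangle\Big)Z.\tag{3}$$

**Cutting-Plane Subroutine.** Let $\rho=\varphi_t/(D\sqrt h)$, and define $\tilde\psi_g^\pm$ by replacing $f_t$ with $l_t$ in Definition 1. Run the ellipsoid method in the variable $g$, starting from $(G+\rho)\mathbb B$ and cutting off any center outside this ball.

At a center $g$ inside the ball, approximately minimize $\psi_g^-$ and $\psi_g^+$ over $\mathcal K$ using Lemma E.2. If an output $z$ has $\tilde\psi_g^\pm(z)<-3\varphi_t$, cut with the half-space $\{g':\tilde\psi_{g'}^\pm(z)\ge-3\varphi_t\}$. Otherwise return $g$.

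**Feasibility of Queried and Action Points.** The points in (3) equal $(1-\xi)x\pm\xi rU/\sqrt d$, so they lie in $\mathcal K$. All other queries and all actions are feasible by construction. Unlike the algorithm of [1], ours restarts the simulator between queries.

## 4 Regret Analysis

The assumptions are those of [1], with the Lipschitz condition imposed only on the feasible set.

**Assumption 1.** Each $f_t:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex and $\beta$-smooth, and $\|\nabla f_t\|\le G$ on $\mathcal K$. Enlarging $\beta$ if needed, we take $\kappa\ge2$.

**Assumption 2.** The set $\mathcal X$ is compact and convex, contains $r\mathbb B$ for some $r>0$, and has diameter at most $D$.

**Assumption 3.** Each $l_t$ is measurable, and $|l_t-f_t|\le\varphi_t$ on $\mathcal K$, where $\varphi_t>0$.

An exact simulator satisfies Assumption 3 with arbitrarily small $\varphi_t$. The choice affects the number of queries only through
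$$\iota=\ln\big(n\kappa+(\beta D^2+GD)/\varphi_{\min}\big).$$

For trajectories $y$ and $u$, we split the cost difference into stages:
$$B_t(y|u)=f_t(y_{[t]})-f_t(u_{[t]})-\langle\nabla f_t(u_{[t]}),y_{[t]}-u_{[t]}\rangle,$$
$$\Delta_t(y|u)=B_t(y|u)+\sum_{s\in I_t,\ s\ge1}\frac{\langle\nabla_sC_T(u),y_s-u_s\rangle}{m_s}.$$
Then $\sum_t\Delta_t(y|u)=C_T(y)-C_T(u)$. A *slice* is a set of trajectories obtained by fixing some entries, possibly none. The next three lemmas are proved in Appendix A.

**Lemma 1.** Equation (2) has a unique positive root, and $2\le\theta L\le8$. Moreover, $e^{-(h-1)\theta}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, with equality only for $h=2$.

**Lemma 2.** Let $u$ minimize $C_T$ over a slice that contains $y$ and $y'$.

(a) Each $\langle\nabla_sC_T(u),y_s-u_s\rangle$ is nonnegative, and $\Delta_t(y|u)\ge B_t(y|u)\ge\frac\mu2\|y_{[t]}-u_{[t]}\|^2$.

(b) If $\eta:\mathbb Z\to[0,1]$ is $(1/L)$-Lipschitz, then
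$$\Delta_t\big(y+\eta(y'-y)\,\big|\,u\big)\le6\Delta_t(y|u)+6\Delta_t(y'|u).$$

**Lemma 3.** At every $x\in\mathcal K$:

(a) the two-point subroutine makes $O(n\kappa\iota)$ queries and has expected error at most $15\chi\sqrt{n\kappa}\,\varphi_t$;

(b) the cutting-plane subroutine makes at most $n^{6.5}\iota^{O(1)}$ queries and has expected error $O(n\varphi_t)$.

**Regret Due to the Finite Window.** At planning time $a$, let $\bar y$ be the plan that minimizes $C_T$. Define the *local planning error* of the computed plan $y$ as
$$\delta_a=\sum_{t<a+3L}\Delta_t(y|\bar y).$$
Only the first $3L$ stages of the window contribute to it.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $W\ge10L$. Put $w=e^{-2\theta(W-8L)}$. However the plans are computed, the following hold on every sample path.

(a) For every warm start, $R\le200\,wR_0+50\sum_a\delta_a$.

(b) If $x_s^0=x_{s-W}$ for all $s$ and $W\ge(10+\ln\kappa)L$, then $R\le13\beta hW^2wS_T+50\sum_a\delta_a$.

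**Overall Bound on the Regret.** A gradient error at stage $t$ affects $\delta_a$ with a weight that is exponentially small in $(t-a)/L$. Each error is therefore charged only a constant amount in total, although stage $t$ takes part in about $W/L$ plans. This gives our main result.

**Theorem 2.** Suppose Assumptions 1–3 hold and $W\ge10L$. Then Algorithm 1 satisfies
$$\boxed{\ \mathbb ER\le200\,e^{-2\theta(W-8L)}\,\mathbb ER_0+c\,\Lambda\sum_{t=1}^T\varphi_t\ }$$
where

- $\Lambda=(D/r)\sqrt{dh\kappa}$ and $q=O(dW\kappa^{3/2}\iota^2)$ for the two-point subroutine;
- $\Lambda=dh$ and $q\le W\sqrt\kappa\,(dh)^{6.5}\iota^{O(1)}$ for the cutting-plane subroutine.

In the setting of Theorem 1(b), the first term can be replaced by $13\beta hW^2e^{-2\theta(W-8L)}S_T$.

Since $\theta L\le8$, the coefficient of $\mathbb ER_0$ is $O(e^{-2\theta W})$. For $W<10L$, playing $x^0$ already gives a bound of that form. The implied absolute constant is large, and is best read as $O(h\sqrt\kappa)$ extra steps of lookahead.

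**Lower Bounds.** In the next theorem, $\mathcal X$ is a ball, $\bar x_0=0$ and $x^0=0$.

**Theorem 3.** Fix $d\ge1$, $h\ge2$, $\beta\ge2\mu>0$ and $W\ge1$. For every randomized algorithm, there are instances satisfying Assumptions 1–3 on which the following hold.

(a) Let $T\ge W+3L$. Even if $f_t,\dots,f_{t+W-1}$ are fully known at time $t$,
$$\mathbb ER\ge\tfrac13e^{-2\theta(W+2L)}R_0>0.$$

(b) Let $T$ be a multiple of $3h$, let $\varphi_t=\varphi$ for any given $\varphi>0$, and put $\ell=\ln(128h(q+1))$. Then
$$\mathbb ER\ge c\min\Big\{\frac{dh}\ell,\sqrt{\frac{dh\kappa}\ell}\Big\}T\varphi.$$

(c) Let $T\ge2h$ and $q\le dh/2$. On average over a random instance with $l_t=f_t$,
$$\mathbb ER\ge\frac{\mu T}{8h}=\frac14\,\mathbb ER_0.$$

With exact values, the best factor by which a window can reduce the regret of a warm start is thus $\Theta(e^{-2\theta W})$, and full information does not improve it. On a ball, $D/r=2$, so the better of the two subroutines matches (b) within a factor $O(\ell)$.

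**Remark 1.** Our algorithm makes more queries than that of [1], and some increase is necessary. Take $h=2$, $\beta=2\mu$, $W=20$ and $d\ge44$. Their algorithm has $q\le44$, so part (c) gives $\mathbb ER\ge\mu T/16$. On that instance every trajectory has regret at most $4\mu T$. As their smoothing and shrinkage parameters tend to zero, (1) would give $\mathbb ER\le4(3/4)^{20}\mu T+o(1)$, which is eventually below $\mu T/70$. Hence (1) is false as stated. One cause is that [1, Lemma 2] applies a Gaussian identity to a truncated Gaussian whose covariance is not the identity. We use no result of [1].

## 5 Numerical Illustration

The table gives the decay exponent per step of lookahead for $\kappa=100$. Its entries are evaluations of formulas, not simulation results.

| $h$ | Bound (1) | Accelerated first-order rate | $2\theta$ |
|---|---|---|---|
| 2 | 0.0050 | 0.401 | 0.401 |
| 3 | 0.0017 | 0.201 | 0.246 |
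| 10 | 0.00011 | 0.045 | 0.070 |

## 6 Conclusion

One algorithm, using only feasible and noisy function values, attains the exact decay exponent in the window together with an error term linear in $\sum_t\varphi_t$. On a ball, the coefficient of that term is optimal up to a logarithm. We have not determined the best coefficient for each feasible set, or the least number of queries that achieves these bounds.

## Appendix A Proofs of Preliminary Results

Throughout the appendices, $\mathcal J=\{-(h-1),-(h-3),\dots,h-1\}$. We use the ramp
$$\eta_k(s)=\min\{1,\max\{0,(s-k)/L\}\},$$
which is $0$ for $s\le k$ and $1$ for $s\ge k+L$. Note that $h\le L$. Sums over stages are restricted to $1\le t\le T$.

### A.1 Proof of Lemma 1

Summing a geometric series shows that (2) is equivalent to each of
$$\frac1h\sum_{j\in\mathcal J}\cosh(j\theta)=\frac{\kappa+1}{\kappa-1},\qquad \frac1h\sum_{j\in\mathcal J}\sinh^2\frac{j\theta}2=\frac1{\kappa-1}.\tag{4}$$
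The second average increases from $0$ to $\infty$, so there is exactly one positive root.

Bounding that average by its largest term gives $\tanh((h-1)\theta/2)\ge\kappa^{-1/2}$, strictly if $h\ge3$. This is the last claim, and it implies $\theta L\ge2$.

Next, $\sinh^2x\ge x^2$ gives $\theta^2(h^2-1)/12\le1/(\kappa-1)$. Hence $\theta^2h^2\kappa\le32$. Since $L\le\sqrt2\,h\sqrt\kappa$, we get $\theta L\le8$. ∎

### A.2 Proof of Lemma 2

Part (a) follows from first-order optimality in each free entry and from strong convexity.

For (b), regard $B=B_t(\cdot|u)$ as a function on $\mathbb R^n$. It is nonnegative and $\beta$-smooth, so $\|\nabla B\|^2\le2\beta B$. Consequently,
$$B(z)\le2B(z')+\beta\|z-z'\|^2\quad\text{for all }z,z'.$$
Take $z=(y+\eta(y'-y))_{[t]}$ and $z'=y_{[t]}+\eta(t)(y'-y)_{[t]}$. Convexity gives $B(z')\le B(y_{[t]})+B(y'_{[t]})$. Since $\eta$ varies by at most $\kappa^{-1/2}$ on $I_t$,
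$$\beta\|z-z'\|^2\le\mu\|(y-y')_{[t]}\|^2\le4B(y_{[t]})+4B(y'_{[t]}).$$
Finally, each linear term of $\Delta_t$ is a convex combination of the corresponding nonnegative terms for $y$ and $y'$. ∎

### A.3 Proof of Lemma 3

We drop the index $t$.

*Proof of part (a).* Integration by parts gives $\mathbb E[\phi(U)Z]=\mathbb E\nabla\phi(U)$ for $\phi\in C^1$. Also, $\mathbb EZZ^\top=\pi^2I$. Put $\bar g=\mathbb E\nabla f(\hat x+\sigma U)$. The scalar factor in (3) equals $\phi(U)+\nu(U)+\langle\bar g-g,U\rangle$, where $|\nu|\le\varphi/\sigma$ and
$$\phi(U)=\frac{f(\hat x+\sigma U)-f(\hat x-\sigma U)}{2\sigma}-\langle\bar g,U\rangle.$$
The function $\phi$ is odd, satisfies $\mathbb E\nabla\phi=0$, and is $K$-Lipschitz on the cube with $K=2\beta\sigma\sqrt n$. The updated estimate $g^+$ therefore has conditional mean $\bar g+\mathbb E[\nu Z]$. By Cauchy–Schwarz, $\|\mathbb E[\nu Z]\|\le\pi\varphi/\sigma$.

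To bound the variance, let $U'$ be $U$ with coordinate $i$ set to zero. Then $|\phi(U)-\phi(U')|\le K$, and $\phi(U')$ is centered and independent of $Z_i$. The negative log-density of each coordinate has second derivative at least $\pi^2/2$. So Lemma E.1(b) gives $\mathbb E\phi(U')^2\le2K^2/\pi^2$. Using the choice of $\sigma$ and $\chi\ge2$,
$$\mathbb E[\phi(U)^2Z_i^2]\le3\pi^2K^2\le3\pi^2\kappa\varphi^2/\sigma^2.$$
By symmetry, $\mathbb E[\langle v,U\rangle^2Z_i^2]\le\pi^2\|v\|^2$ for every $v$. Thus, given $g$,
$$\mathbb E\|g^+-\bar g\|^2\le\frac{\pi^2\varphi^2}{\sigma^2}+\frac{3\pi^2n}M\Big(\frac{(3\kappa+1)\varphi^2}{\sigma^2}+\|g-\bar g\|^2\Big)\le\frac{11\varphi^2}{\sigma^2}+\frac{\|g-\bar g\|^2}8.$$
Since $\|\bar g\|\le G$, the output satisfies $\mathbb E\|g-\bar g\|^2\le14\varphi^2/\sigma^2$.

Each $x'=\hat x+\sigma U$ lies within $\varrho=\xi D\sqrt h=\chi\sigma\sqrt n$ of $x$. Expanding $f(z)$ and $f(x)$ around $x'$ gives
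$$\tfrac\mu4\|z-x\|^2-\beta\varrho^2\le f(z)-f(x)-\langle\nabla f(x'),z-x\rangle\le\beta\|z-x\|^2+\beta\varrho^2.$$
Averaging replaces $\nabla f(x')$ by $\bar g$. By Young's inequality or the diameter bound, the error of $g$ is then at most
$$\beta\varrho^2+\min\big\{\|g-\bar g\|^2/\mu,\ D\sqrt h\,\|g-\bar g\|\big\}.$$
The first term is at most $\chi\sqrt{n\kappa}\,\varphi$. If $\sigma<r/\sqrt d$, the minimum has expectation at most $14\chi\sqrt{n\kappa}\,\varphi$. Otherwise its expectation is at most $4\chi\sqrt n\,\varphi$. There are $O(\iota)$ rounds of $2M$ queries.

*Proof of part (b).* Both $\psi_g^\pm$ are convex in $z$ and affine in $g$. They are nonnegative for $g=\nabla f(x)$, and $|\tilde\psi_g^\pm-\psi_g^\pm|\le2\varphi$ on $\mathcal K$.

Every $g'\in\nabla f(x)+\rho\mathbb B$ therefore has $\tilde\psi^\pm_{g'}\ge-3\varphi$ on $\mathcal K$, so no cut removes a point of this ball. By the volume bound for the ellipsoid method, the subroutine stops within $k=O(1+n^2\ln(1+G/\rho))$ steps.

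Run each minimization with failure probability $\varphi/(2k(2GD\sqrt h+\varphi))$. If none fails, the returned $g$ satisfies $\min_{\mathcal K}\psi_g^\pm\ge-5\varphi-2c_0n\varphi$. In every case, its error is at most $\|g-\nabla f(x)\|D\sqrt h\le2GD\sqrt h+\varphi$. Failures thus add at most $\varphi$ to the expected error. Lemma E.2 gives the query count. ∎

## Appendix B Proofs of Main Results

### B.1 Proof of Theorem 1

Let $u^a$ minimize $C_T$ among trajectories that agree with $x$ before time $a$. Then $u^1=x^\star$ and $u^a=x$ for $a>T$, so
$$R=\sum_a\big[C_T(u^{a+L})-C_T(u^a)\big].$$
Fix $a$ and write $u=u^a$.

*Step 1: Cost of one block.* Put $\tilde y=y+\eta_{a+L}(\bar y-y)$ and $z=\tilde y+\eta_{a+L}(u-\tilde y)$. For $t\ge a+3L$, we have $\tilde y_{[t]}=\bar y_{[t]}$ and $z_{[t]}=u_{[t]}$. Lemma 2(b) gives $C_T(\tilde y)-C_T(\bar y)\le6\delta_a$.

Since $z$ agrees with $x$ before time $a+L$, a second use of Lemma 2(b) gives
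$$\begin{aligned}C_T(u^{a+L})-C_T(u)&\le C_T(z)-C_T(u)\le6\sum_{t<a+3L}\Delta_t(\tilde y|u)\\&=6\sum_{t<a+3L}\Delta_t(\bar y|u)+6\big[C_T(\tilde y)-C_T(\bar y)\big].\end{aligned}$$

*Step 2: Decay across the window.* If $b=T$, then $\bar y=u$, and we set $\Gamma_a=0$. Otherwise, let $\zeta$ be any trajectory with $\zeta_s=u_s$ for $s\le b-L$ and $\zeta_s=x_s^0$ for $b<s<b+h$. Appendix C proves
$$\sum_{t<a+3L}\Delta_t(\bar y|u)\le w\,\Gamma_a,\qquad \Gamma_a:=\sum_{t=a}^{b+h-1}B_t(\zeta|u)+\sum_{s=a}^b\langle\nabla_sC_T(u),\zeta_s-u_s\rangle.\tag{5}$$
Therefore
$$R\le6w\sum_a\Gamma_a+36\sum_a\delta_a.\tag{6}$$

*Step 3: Effect of earlier actions.* Put $H_a=\sum_{t\ge a}\Delta_t(u^a|x^\star)$. The trajectory $x+\eta_a(x^\star-x)$ agrees with $u^a$ before time $a$ and costs at least as much. So Lemma 2(b) gives $H_a\le6\sum_{a\le t<a+2L}\Delta_t(x|x^\star)$. Summing, $\sum_aH_a\le12R$.

*Step 4: Proof of (a).* Take $\zeta=u+(\eta_{b-L}-\eta_{b+L})(x^0-u)$. It differs from $u$ only on stages $t\in(b-L,b+3L]$. By Lemma 2,
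$$\Gamma_a\le C_T(\zeta)-C_T(u)\le\sum_{b-L<t\le b+3L}\Delta_t(\zeta|x^\star)\le6\sum_{b-L<t\le b+3L}\Delta_t(x^0|x^\star)+6H_a.$$
Each stage lies in at most four of these intervals, so $\sum_a\Gamma_a\le24R_0+72R$. Now (6) gives
$$R\le144wR_0+432wR+36\sum_a\delta_a.$$
Lemma 1 yields $w\le e^{-8}$, so $432w\le1/6$, and (a) follows.

*Step 5: Proof of (b).* Take $\zeta_s=u_s$ for $s\le b$ and $\zeta_s=x_s^0$ for $s>b$. Smoothness and Lemma 2(a) give
$$\Gamma_a\le\frac\beta2\sum_{b<s<b+h}m_s\|x_s^0-u_s\|^2\le\beta\sum_{b<s<b+h}m_s\|x_s^0-x_s^\star\|^2+2\kappa H_a.$$
These index ranges are disjoint for different $a$. Since $m_s$ is nonincreasing, inserting $x^\star_{s-W}$ and applying Cauchy–Schwarz gives
$$\sum_sm_s\|x_{s-W}-x_s^\star\|^2\le2\sum_sm_s\|x_s-x_s^\star\|^2+2hW^2S_T\le\frac{4R}\mu+2hW^2S_T.$$
Thus (6) gives $R\le168\kappa wR+12\beta hW^2wS_T+36\sum_a\delta_a$. The hypothesis on $W$ implies $\kappa w\le e^{-8}$, which proves (b). ∎

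### B.2 Proof of Theorem 2

Fix a planning time $a$. Put $\omega_s=e^{-(s-a)/(2L)}$ and $\alpha_t=\omega_{t-h+1}$. For $s\in I_t$,
$$\omega_s\le\alpha_t\le2\omega_s,\qquad 1-\omega_s/\alpha_t\le1/(2\sqrt\kappa).$$
Let $e^j=y^j-\bar y$, which vanishes outside $[a,b]$, and let $\epsilon_t^j$ be the error of $g_t^j$. With $t$ ranging over the window, define
$$\|v\|_\omega^2=\sum_{s=a}^bm_s\omega_s\|v_s\|^2,\qquad\Phi(y)=\sum_t\alpha_t\Delta_t(y|\bar y).$$
Multiply the projection inequality for entry $s$ by $\omega_s$ and sum over $s$. This gives
$$\sum_t\langle g_t^j,(\omega e^{j+1})_{[t]}\rangle\le4\beta\big(\|e^j\|_\omega^2-\|e^{j+1}\|_\omega^2-\|e^{j+1}-e^j\|_\omega^2\big).\tag{7}$$

For a fixed stage $t$, let $z=(y^{j+1}-\omega e^{j+1}/\alpha_t)_{[t]}$. Each entry of $z$ lies on the segment between $y_s^{j+1}$ and $\bar y_s$, so $z\in\mathcal K$. Moreover,
$$B_t(z|\bar y)\le\frac\beta2\cdot\frac{\|e^{j+1}_{[t]}\|^2}{4\kappa}\le\frac14B_t(y^{j+1}|\bar y).$$
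Apply Definition 1 with $\psi^+$ at $y^{j+1}_{[t]}$ and with $\psi^-$ at $z$. Adding the two inequalities and using the last bound, we obtain
$$\langle g_t^j-\nabla f_t(\bar y_{[t]}),\,y_{[t]}^{j+1}-z\rangle\ge\tfrac34B_t(y^{j+1}|\bar y)-2\beta\|(e^{j+1}-e^j)_{[t]}\|^2-2\epsilon_t^j.$$
Multiply by $\alpha_t$, sum over $t$, and use (7). The terms in $e^{j+1}-e^j$ are absorbed because $\alpha_t\le2\omega_s$. This leaves
$$\frac34\sum_t\alpha_tB_t(y^{j+1}|\bar y)+\sum_{s=a}^b\omega_s\langle\nabla_sC_T(\bar y),e_s^{j+1}\rangle\le4\beta\big(\|e^j\|_\omega^2-\|e^{j+1}\|_\omega^2\big)+2\sum_t\alpha_t\epsilon_t^j.$$
By Lemma 2(a), the left side is at least $\frac12\Phi(y^{j+1})+\frac\mu8\|e^{j+1}\|_\omega^2$. Hence
$$\Phi(y^{j+1})\le8\beta\big(\|e^j\|_\omega^2-\lambda\|e^{j+1}\|_\omega^2\big)+4\sum_t\alpha_t\epsilon_t^j.$$

Multiply by $\lambda^j$ and telescope. The function $\Phi$ is convex, $\|e^0\|_\omega^2\le3hLD^2$, and Lemma 3 gives $\mathbb E\epsilon_t^j\le c\Lambda\varphi_t$. By the choice of $N$,
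$$\mathbb E\Phi(y)\le\varphi_{\min}+4c\Lambda\sum_{t\ge a}\alpha_t\varphi_t.$$
For $t<a+3L$ we have $\alpha_t\ge1/5$, so $\delta_a\le5\Phi(y)$. For fixed $t$, the sum of $\alpha_t$ over all planning times $a\le t$ is at most $e^{1/2}/(1-e^{-1/2})<5$. Therefore $\sum_a\mathbb E\delta_a=O(\Lambda\sum_t\varphi_t)$, and Theorem 1 gives both regret bounds.

Each stage belongs to at most $\lceil W/L\rceil$ windows, with $N=O(\kappa\iota)$ subroutine calls in each. Lemma 3 then gives the bounds on $q$. ∎

### B.3 Proof of Theorem 3

*Proof of part (a).* Take $\mathcal X=\mathbb B$. Let $P$ reverse the order of the $h$ blocks of $z\in\mathbb R^n$, and put
$$F(z)=\frac\mu2\|z\|^2+\frac{\beta-\mu}8\|z-Pz\|^2,\qquad Q(x)=\sum_tF(x_{[t]}).$$
The Hessian of $F$ is $\frac{\beta+\mu}2I-\frac{\beta-\mu}2P$, whose eigenvalues are $\mu$ and $\beta$.

Identify scalars with multiples of a fixed unit vector in $\mathbb R^d$, and put $T'=T-h+1$. Let the scalar sequence $v$ minimize $Q$ subject to $v_s=0$ for $s\le0$ and $v_s=1$ for $T'<s\le T$. Then
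$$v_s=\frac{\kappa-1}{\kappa+1}\cdot\frac1h\sum_{j\in\mathcal J}v_{s+j},\qquad1\le s\le T'.$$
The coefficients are positive and sum to less than one. So a solution cannot attain a negative minimum or a positive maximum in $[1,T']$.

By (4), the sequence $e^{\theta(s-T)}-e^{-\theta(s+T)}$ is another solution, and it lies below $v$ at the fixed indices. Consequently,
$$e^{\theta(s-T)}(1-e^{-2\theta s})\le v_s\le1,\qquad 1\le s\le T.$$
The ramp $\eta_{T'-L}$ satisfies the same constraints as $v$. It has at most $2L$ nonzero stages, each of cost at most $5\mu h/8$. Thus $Q(v)\le5\mu hL/4$.

Define $f_t^\pm(x_{[t]})=F(x_{[t]})\mp\langle\nabla_tQ(v),x_t\rangle$. The total cost is $Q(x\mp v)-Q(v)$, so $x^\star=\pm v$ and $R_0=Q(v)>0$. The two instances agree for $t\le T'$. The actions up to time $T'-W+1$ therefore have the same law under both. Averaging over the sign and keeping only the last $L$ of these actions,
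$$\mathbb ER\ge\frac{\mu h}2\sum_{s=1}^{T'-W+1}v_s^2\ge\frac{\mu hL}2(1-e^{-4})^2e^{-2\theta(W+2L)}\ge\frac13e^{-2\theta(W+2L)}R_0.$$

*Proof of part (b).* We take $\mu=1$ and $\mathcal X=\mathbb B$, and construct an instance for one value of $\varphi$. Replacing $f(z)$ by $\mu\varrho^2f(z/\varrho)$ and $\mathcal X$ by $\varrho\mathbb B$ then gives all other values. Put $\tau=\sqrt{2\ell/n}$.

Suppose first that $\tau>1/256$. Then $n/\ell$ is bounded by an absolute constant, so it suffices to show $\mathbb ER\ge T\varphi/3$. For a unit vector $v\in\mathbb R^d$ and one random sign, take
$$l_t(z)=\tfrac12\|z\|^2,\qquad f_t(z)=l_t(z)\mp\langle(v,\dots,v),z\rangle,\qquad\varphi=h.$$
The agent's expected cost is nonnegative. The constant trajectory $\pm v$ costs at most $-Th/3$, as required.

Now let $\tau\le1/256$. Apply Lemma D.1 with $A=\min\{\kappa-1,1/(64\tau^2)\}$, and put $\varphi=4\tau/\sqrt A$. Draw $v_1,\dots,v_T$ independently and uniformly from $\{\pm n^{-1/2}\}^d$. Call $z$ *typical* for stage $t$ if $|\langle v_{[t]},z\rangle|\le\tau\|z\|$. Divide time into blocks of $3h$ stages.

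- In the first $h$ stages of a block, set $f_t=l_t=\frac12\|\cdot\|^2$.
- In the other $2h$ stages, set $f_t=F_{v_{[t]}}$. Let $l_t=F_0$ at typical points and $l_t=f_t$ elsewhere.

The costs in a block depend only on the $v_s$ of that block. The trajectory $v/2$ costs at most $h/8-2h/8=-h/8$ per block.

Fix a block, and consider the run in which its last $2h$ simulators always answer with $F_0$. This run is independent of the block's signs. It queries or plays at most $2h(q+1)$ points in those stages. By Hoeffding's inequality, the probability that any of them is not typical is at most
$$4h(q+1)e^{-n\tau^2/2}=1/32.$$
Outside this event the real run is identical, and each of the $2h$ stages costs at least $-\varphi\ge-1/64$. In every case, each such stage costs at least $-1/2$.

The expected cost of the block is therefore at least $-2h(\frac1{64}+\frac1{64})=-h/16$. Summing over the $T/(3h)$ blocks,
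$$\mathbb ER\ge\frac T{48}=\frac{\sqrt A}{192\,\tau}\,T\varphi,\qquad\text{where}\quad\frac{\sqrt A}\tau\ge\frac1{16}\min\Big\{\frac n\ell,\sqrt{\frac{n\kappa}\ell}\Big\}.$$
Some choice of $v$ attains this bound.

*Proof of part (c).* Take $\mathcal X=\mathbb B$ and $f_t(z)=\frac\mu2\|z\|^2-\mu\langle v_t,z\rangle$, where the $v_t=(v_{t,s})_{s\in I_t}$ are independent uniform unit vectors in $\mathbb R^n$. Then
$$x_s^\star=\frac1{m_s}\sum_{t:\,s\in I_t}v_{t,s},\qquad R=\frac\mu2\sum_sm_s\|x_s-x_s^\star\|^2,\qquad\mathbb ER_0=\frac{\mu T}{2h}.$$

A query reveals one linear functional of one $v_t$. After orthogonalizing and adding queries, we may assume that each $v_t$ is measured in exactly $q$ orthonormal directions. By induction on the queries, conditionally on the transcript and the random seed, the unmeasured components $\tilde v_t$ are independent and uniform on centered spheres in the unmeasured subspaces.

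The $(i+1)$-st measurement of $v_t$ removes, in expectation, a fraction $1/(n-i)$ of $\|\tilde v_t\|^2$. So at the end $\mathbb E\|\tilde v_t\|^2=1-q/n\ge1/2$. Bounding each squared error below by the conditional variance of $x_s^\star$,
$$\mathbb ER\ge\frac\mu2\sum_s\frac1{m_s}\sum_{t:\,s\in I_t}\mathbb E\|\tilde v_{t,s}\|^2\ge\frac\mu{2h}\sum_{t=h}^T\mathbb E\|\tilde v_t\|^2\ge\frac{\mu T}{8h}.\qquad∎$$

## Appendix C Omitted Details for the Proof of Theorem 1

We prove (5). Put $e=\bar y-u$, $v=\bar y-\zeta$ and $p_s=\nabla_sC_T(u)$. For real $s$, define
$$\omega(s)=\max\big\{w,\min\{1,e^{-2\theta(s-a-4L)}\}\big\}.$$
This weight equals $1$ for $s\le a+4L$ and equals $w$ for $s\ge a+W-4L$. Its logarithm is $2\theta$-Lipschitz.

Optimality of $\bar y$ gives $\langle\nabla_sC_T(\bar y),v_s\rangle\le0$ for $a\le s\le b$. Also, $v_s=0$ for $s<a$ and for $b<s<b+h$. Writing $X_t=\langle\nabla f_t(\bar y_{[t]})-\nabla f_t(u_{[t]}),(\omega v)_{[t]}\rangle$, we obtain
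$$\sum_{t=a}^{b+h-1}X_t+\sum_{s=a}^b\omega(s)\langle p_s,v_s\rangle\le0.\tag{8}$$
We bound the terms of (8) from below.

*Linear terms.* We have $\langle p_s,e_s\rangle\ge0$, and $\omega(s)=w$ wherever $\zeta_s\ne u_s$. So the second sum is at least
$$\sum_{a\le s<a+3L}\langle p_s,e_s\rangle-w\sum_{s=a}^b\langle p_s,\zeta_s-u_s\rangle.$$

*Near stages, $t<a+3L$.* Here $\omega=1$ and $v=e$ on $I_t$. Convexity of $B_t(\cdot|u)$ gives $X_t\ge B_t(\bar y|u)$.

*Far stages, $t>b-L$.* Here $\omega=w$ on $I_t$. Convexity gives
$$X_t\ge w\big[B_t(\bar y|u)-B_t(\zeta|u)\big]\ge-wB_t(\zeta|u).$$

*Middle stages, $a+3L\le t\le b-L$.* Here $v=e$ on $I_t$. Let $\alpha=\omega(t-\frac{h-1}2)$. By Lemma E.1(a) and the arithmetic–geometric mean inequality,
$$X_t\ge\frac{\beta+\mu}2\langle e_{[t]},(\omega e)_{[t]}\rangle-\frac{\beta-\mu}4\Big(\alpha\|e_{[t]}\|^2+\frac{\|(\omega e)_{[t]}\|^2}\alpha\Big)=\sum_{s\in I_t}\gamma_{t,s}\,\omega(s)\|e_s\|^2,$$
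where
$$\gamma_{t,s}=\frac{\beta+\mu}2-\frac{\beta-\mu}2\cosh\ln\frac{\omega(s)}\alpha\ \ge\ \frac{\beta+\mu}2-\frac{\beta-\mu}2\cosh\big(\theta(h-1-2(t-s))\big).$$

Fix an index $s$ that occurs in a middle stage. There are two cases.

- If all $h$ stages containing $s$ are middle stages, then $h-1-2(t-s)$ runs through $\mathcal J$. By (4), $\sum_t\gamma_{t,s}\ge0$.
- Otherwise, $s<a+3L$ or $s\ge b-L-h+2$. Then $\omega$ is constant on $[s-h+1,s+h-1]$, and every $\gamma_{t,s}$ equals $\mu$.

The middle stages therefore have a nonnegative sum. Substituting the four bounds into (8),
$$\sum_{t<a+3L}B_t(\bar y|u)+\sum_{a\le s<a+3L}\langle p_s,e_s\rangle\le w\,\Gamma_a.$$
By Lemma 2(a), the left side is at least $\sum_{t<a+3L}\Delta_t(\bar y|u)$. ∎

## Appendix D Omitted Details for the Proof of Theorem 3

The following is a dual form of the construction in [11], which builds on [10]. We prove it because we need the whole range $\kappa\ge2$.

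**Lemma D.1.** Let $\tau>0$ and $1\le A\le1/(64\tau^2)$. There is a function $F_0\ge0$ on $\mathbb R^n$ and, for each unit vector $v$, a $1$-strongly convex, $(1+A)$-smooth function $F_v\ge-1/2$, such that $F_v(v/2)\le-1/8$ and
$$|F_v(z)-F_0(z)|\le4\tau/\sqrt A\qquad\text{whenever }|\langle v,z\rangle|\le\tau\|z\|.$$

*Proof.* For $\|u\|\le\alpha\le1$, put $p=\sqrt A\,u-(1-\alpha)v$ and
$$H_v=\langle p,z\rangle-\alpha+\frac{1-\|p\|^2}{2A},\qquad H_0=\sqrt A\langle u,z\rangle-\alpha-\frac{\|u\|^2}2+\frac{1-(1-\alpha)^2}{2A}.$$
Let $F_0(z)=\frac12\|z\|^2+\max_{\alpha,u}H_0$. Define $F_v$ in the same way from $H_v$, under the extra constraint $|\langle u,v\rangle|\le\tau$.

As a function of $z$, $\max H_v$ is the conjugate of a closed $(1/A)$-strongly convex function of $p$. It is therefore convex and $A$-smooth. The choice $\alpha=0$, $u=0$ gives both lower bounds.

Next let $z=v/2$, and put $k=-\langle p,v\rangle\ge7/8-\alpha$. Then $H_v\le-k/2-\alpha+(1-k^2)/(2A)$. If $k\ge1$, this is at most $-1/2$. Otherwise $|k|\le1$, and it is at most $k/2-7/8+(1-k^2)/2\le-1/4$. Hence $F_v(v/2)\le-1/8$.

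Finally, suppose $|\langle v,z\rangle|\le\tau\|z\|$, and put $\varrho=\sqrt A\|z\|$. The maximum of $H_0$ is attained with $u$ a multiple of $z$, and such a $u$ satisfies the extra constraint. Under that constraint,
$$|H_v-H_0|=(1-\alpha)\big|\langle u,v\rangle/\sqrt A-\langle v,z\rangle\big|\le(1-\alpha)\,\tau(1+\varrho)/\sqrt A.$$
This proves the claim when $\varrho\le3$.

When $\varrho>3$, let $H^\ast=\varrho-\frac32+\frac1{2A}$. This is the common value of $H_0$ and $H_v$ at $\alpha=1$, $u=z/\|z\|$. In general,
$$H_0\le\alpha\varrho-\alpha-\frac{\alpha^2}2+\frac1{2A}\le H^\ast-(1-\alpha)(\varrho-2).$$
Since $\tau(1+\varrho)/\sqrt A\le\varrho-2$, both maxima equal $H^\ast$. ∎

## Appendix E Technical Lemmas

**Lemma E.1.** (a) ([16, Theorem 2.1.12], rearranged.) If $f$ is $\mu$-strongly convex and $\beta$-smooth on $\mathbb R^n$, then $z\mapsto\nabla f(z)-\frac{\beta+\mu}2z$ is $\frac{\beta-\mu}2$-Lipschitz.

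(b) ([17].) Let $U$ have density $e^{-V}$ on an open convex set, with $\nabla^2V\succeq\gamma I$ for some $\gamma>0$. Then $\operatorname{Var}\phi(U)\le\gamma^{-1}\mathbb E\|\nabla\phi(U)\|^2$ for every Lipschitz $\phi\in C^1$.

**Lemma E.2** ([9, Theorem 7 and Corollary 1]). Let $\mathcal K\subset\mathbb R^n$ be a known convex body. Let $\psi$ be convex and $K$-Lipschitz on $\mathcal K$, and suppose $|\tilde\psi-\psi|\le\delta$ on $\mathcal K$. For any $p\in(0,1/2)$, a randomized algorithm returns $z\in\mathcal K$ that satisfies $\psi(z)\le\min_{\mathcal K}\psi+c_0n\delta$ with probability at least $1-p$. It evaluates $\tilde\psi$ at no more than
$$n^{4.5}\,\mathrm{polylog}\big(n+K\operatorname{diam}(\mathcal K)/\delta\big)\,\log(1/p)$$
points of $\mathcal K$.

The guarantee in [9] is stated in expectation. The form above follows from Markov's inequality, by repeating the algorithm and keeping the output with the least $\tilde\psi$. The rounding hypothesis there is removed by preprocessing the body (their footnote 1), which needs no evaluations of $\tilde\psi$.
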